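\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\out}{\mathrm{out}}
\newcommand{\nxt}{\mathrm{nxt}}
\newcommand{\Pop}{\mathrm{Pop}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{One Analog Neuron and Deterministic Context-Free Languages: A Counterexample and a Short Proof of the Corrected Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A 1ANN is a recurrent network of binary threshold neurons with one additional saturated-linear neuron. The main theorem of \v{S}\'{\i}ma (arXiv:2102.01633) asserts that no 1ANN with real weights recognizes a non-regular deterministic context-free language (DCFL) online. This assertion cannot be proved at full strength because it is false: we give a 1ANN with eleven neurons that recognizes $L_\#=\{0^n1^n\mid n\geq 1\}$. We then show that it holds for a given self-loop weight $w$ of the analog neuron if and only if $|w|<1$, the other weights being arbitrary reals. The proof for $|w|<1$ is short and direct. It constructs no networks and uses neither the earlier lower bound for $L_\#$ nor the reduction of $L_\#$ to non-regular DCFLs. If all weights are required to be rational, the case of a non-integer $w$ with $|w|>1$ is left open.
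\end{abstract}

\end{frontmatter}

\section{One Analog Neuron and the Chomsky Hierarchy}

One way to understand what neural networks can compute is to compare them with classical automata. For discrete-time recurrent networks, the outcome depends on the numbers allowed as states and weights. Binary neurons give finite automata~\cite{Minsky}. Saturated-linear neurons with rational weights simulate Turing machines~\cite{SS95}, and real weights can in addition store an infinite advice sequence~\cite{SS94}.

\v{S}\'{\i}ma~\cite{Sima19,Sima20} explored the range between finite automata and Turing machines by adding analog neurons to a binary network one at a time. With one analog neuron (1ANNs), some languages that are not context-free can be recognized. Two suffice for all deterministic context-free languages (DCFLs), and three for simulating Turing machines. Following a preliminary version with Pl\'atek~\cite{SP19}, he stated this separation as the main result of~\cite{Sima21} (Theorem~3 there):
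\begin{quote}
(S)\quad \emph{Every DCFL recognized online by a 1ANN with real weights is regular.}
\end{quote}
The argument for (S), the only one known to us, has three parts. The first is \cite[Theorem~1]{Sima20}, restated as \cite[Theorem~1]{Sima21}, according to which no 1ANN with real weights recognizes $L_\#=\{0^n1^n\mid n\geq 1\}$. The second is the theorem of Jan\v{c}ar and \v{S}\'{\i}ma~\cite{JS21} that $L_\#$ reduces to every non-regular DCFL. The third implements this reduction inside a 1ANN.

In this paper, we exhibit a 1ANN that recognizes $L_\#$ online. Thus \emph{both (S) and the first part of its proof are false as stated}. The theorem of~\cite{JS21} is not affected. What is missing is a hypothesis on the self-loop weight $w$ of the analog neuron. We prove that
\[
\mbox{(S) holds for the 1ANNs with self-loop weight $w$}\quad\mbox{iff}\quad |w|<1\,.
\]
We call a 1ANN with $|w|<1$ \emph{contracting}. The example networks of~\cite{Sima21}, including the one whose language is not context-free, are contracting.

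Our proof for contracting networks replaces the reduction by one property of languages. We say that $L\subseteq\Sigma^*$ has \emph{bounded waiting} if for all $v,z\in\Sigma^*$ there is an integer $K\geq 0$ such that, for every $u\in\Sigma^*$,
\begin{equation}
\label{bw}
\begin{array}{c}
\mbox{if the truth value of $uv^nz\in L$ is the same for $n=0,\ldots,K$,}\\
\mbox{then it is the same for all $n\geq 0$.}
\end{array}
\end{equation}
The languages of contracting 1ANNs have bounded waiting, and a DCFL with bounded waiting is regular. The second fact is weaker than the theorem of~\cite{JS21}, which is why its proof fits on a page. Besides textbook automata theory, we use only Ramsey's theorem, the product formula, and the regularity of the reachable stack contents of a pushdown automaton.

Section~\ref{model} recalls the model and presents the counterexample. Section~\ref{tech} establishes bounded waiting, and Section~\ref{sep} derives the corrected separation from it. Section~\ref{sharp}, which is not needed for that proof, extends the counterexample to every $w$ with $|w|\geq 1$. Section~\ref{concl} discusses what remains open.

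\section{Neural Acceptors and a Counterexample}
\label{model}

We use the model of \cite[Section~2]{Sima21}. A 1ANN has binary neurons $1,\ldots,s-1$, an analog neuron $s$, real weights $w_{ji}$, and a fixed initial state in $\{0,1\}^{s-1}\times[0,1]$. With $y_0\equiv 1$, the states are updated in parallel by
\[
y_j^{(t+1)}=H\Big(\sum_{i=0}^s w_{ji}y_i^{(t)}\Big)\quad(j<s)\,,\qquad
y_s^{(t+1)}=\sigma\Big(\sum_{i=0}^s w_{si}y_i^{(t)}\Big)\,.
\]
Here $H(\xi)$ is $1$ for $\xi\geq 0$ and $0$ otherwise, and $\sigma(\xi)=\min(1,\max(0,\xi))$. We write $w=w_{ss}$.

The binary neurons include $\nxt$, $\out$, and one externally set input neuron for each letter of the alphabet $\Sigma$. Let $\tau_1-1<\tau_2-1<\cdots$ be the times at which $\nxt$ fires. At time $\tau_k$, the input neuron of the $k$th input letter is set to~$1$, and in all other cases the input neurons are set to~$0$. The prefix of length $k\geq 0$ is accepted iff $\out$ fires at time $\tau_{k+1}$. Recognition is \emph{online} if there is a constant $\delta$ such that $\tau_{k+1}-\tau_k\leq\delta$ for all inputs and all $k\geq 0$, where $\tau_0=0$.

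\begin{example}[a 1ANN for $L_\#$]
\label{rot}
We count by an irrational rotation of a circle, as Ambainis and Watrous~\cite{AW02} did with a single qubit. Let $\theta=\sqrt{2}/4$. The network has input neurons $i_0,i_1$ for the letters $0,1$, further binary neurons $\nxt,\kappa_1,\kappa_2,\kappa_3,a,b,r,\out$, and the analog neuron $y$. Writing a prime for the next state, we put
\begin{align*}
\kappa_1'&=H(\nxt-1)\,, & a'&=H(a+i_1-1)\,,\\
\kappa_2'&=H(\kappa_1-1)\,, & b'&=H(2b+a+i_0-2)\,,\\
\kappa_3'&=H(\kappa_2-1)\,, & r'&=H(2y+2\kappa_2-3)\,,\\
\nxt'&=H(\kappa_3-1)\,, & \out'&=H(\nxt+a-b-y-2)\,,
\end{align*}
\[
y'=\sigma\left(y+\theta\, i_0+\left(\tfrac12-\theta\right)i_1-\tfrac12\, r\right).
\]
Initially $\nxt=1$ and all other states are $0$. Table~\ref{run} shows a computation.

\begin{table}[ht]
\centering
\begin{tabular}{c||c|c|c|c|c|c|c|c|c|c}
$t$ & 0&1&2&3&4&5&6&7&8&9\\ \hline\hline
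$\nxt$ & 1&0&0&0&1&0&0&0&1&0\\
input letter & &0& & & &1& & & &any\\
$a$ & 0&0&0&0&0&0&1&1&1&1\\
$r$ & 0&0&0&0&0&0&0&1&0&0\\
$y$ & 0&0&$\theta$&$\theta$&$\theta$&$\theta$&$1/2$&$1/2$&0&0\\
$\out$ & 0&$\mathbf{0}$&0&0&0&$\mathbf{0}$&0&0&0&$\mathbf{1}$
\end{tabular}
\caption{The network rejects $\varepsilon$ and $0$ and accepts $01$. Here $b=0$ throughout.}
\label{run}
\end{table}

The neuron $\nxt$ fires at the multiples of $4$, so $\tau_{k+1}=4k+1$ and the network is online. Suppose that the first $k$ letters consist of $m$ zeros and $n$ ones. We claim that
\begin{equation}
\label{inv}
y^{(4k)}\in\left[0,\tfrac12\right)\qquad\mbox{and}\qquad y^{(4k)}\equiv(m-n)\,\theta\pmod{\tfrac12}\,.
\end{equation}
This holds for $k=0$. The letter presented at time $4k+1$ adds $\theta$ or $\frac12-\theta$, giving $y^{(4k+2)}\in(0,1)$. The neuron $r$ can fire only one step after $\kappa_2$, that is, at time $4k+3$, and it does so iff $y^{(4k+2)}\geq\frac12$. In that case $\frac12$ is subtracted in the next step. This proves (\ref{inv}) for $k+1$.

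Since $\theta$ is irrational, $y^{(4k)}=0$ iff $m=n$. The neuron $a$ records that a $1$ has been read, and $b$ that a $0$ has been read after a $1$. Finally, $\out$ fires at time $4k+1$ iff $a=1$, $b=0$, and $y=0$ at time $4k$. Hence the network recognizes exactly $L_\#$, a non-regular DCFL, and (S) is false.
\end{example}

\section{Technical Properties of Contracting 1ANNs}
\label{tech}

A network that reads a periodic input iterates a single piecewise affine map. Lemma~\ref{hit} bounds the time such a map can take to reach a target, and Lemma~\ref{wait} translates this into bounded waiting. We first need an arithmetic fact, which is a variant of Lenstra's gap argument for lacunary polynomials~\cite{Lenstra}.

\begin{lemma}
\label{gap}
Let $0<|w|<1$ and let $E\subset\mathbb{R}$ be finite. There is a constant $C$ such that $\ell\leq C\log N$ whenever $k,\ell\geq 0$, $N\geq 2$, and a nonzero number $e$ satisfies
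\begin{equation}
\label{two}
e=w^\ell\sum_{i=0}^{k}a_iw^i=\sum_{i=0}^{N-1}b_iw^{-i}\qquad\mbox{with all }a_i,b_i\in E\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $F=\mathbb{Q}(w)$ and fix a basis of the $F$-linear span of $E$. Equation (\ref{two}) holds in each coordinate, and some coordinate of $e$ is nonzero. Replacing $E$ by the set of all coordinates of its elements, we may assume $E\subset F$.

The field $F$ is a number field or a field of rational functions, so it has a product formula \cite[Section~1.4]{BG}. That is, there is a family of absolute values $|\cdot|_\nu$ on $F$, all but finitely many ultrametric, such that each $x\neq 0$ satisfies $|x|_\nu=1$ for all but finitely many $\nu$, and $\prod_\nu|x|_\nu=1$. (A complex place is listed twice.) One of them has $|w|_{\nu_0}<1$: the ordinary absolute value if $w$ is algebraic, and the $w$-adic one otherwise.

Outside a finite set $V\ni\nu_0$ depending only on $w$ and $E$, the ultrametric inequality gives $|e|_\nu\leq 1$. Let $\nu\in V$. If $|w|_\nu<1$, the first expression in (\ref{two}) gives $|e|_\nu=O(|w|_\nu^\ell)$ by a geometric series. If $|w|_\nu\geq 1$, the second gives $|e|_\nu=O(N)$. Thus $1=\prod_\nu|e|_\nu=O\big(N^{|V|}\,|w|_{\nu_0}^\ell\big)$, with constants depending only on $w$ and $E$. Taking logarithms proves the lemma.
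\end{proof}

For a finite set $Q$, we view $X=Q\times[0,1]$ as a disjoint union of unit intervals. A subset of $X$ is \emph{simple} if it is a finite union of intervals and points. A \emph{$w$-map} is a map $f:X\to X$ of the form
\[
f(q,y)=\big(g(q,y),\,\sigma(wy+c_q)\big)\,,
\]
where $c_q\in\mathbb{R}$ and the fibers of $g:X\to Q$ are simple. Simple sets are closed under Boolean operations and, since $\sigma$ is monotone, under preimages by $w$-maps. For $D\subset\mathbb{R}$, let $D[w]$ be the set of finite sums $\sum_{i=0}^kd_iw^i$ with $d_i\in D$.

\begin{lemma}
\label{hit}
Let $f$ be a $w$-map with $|w|<1$, let $A\subseteq X$ be simple, and let $D\subset\mathbb{R}$ be a finite set containing all $c_q$. Then the hitting time
\[
h(x)=\min\{n\geq 0\mid f^n(x)\in A\}\in\mathbb{N}\cup\{\infty\}
\]
takes only finitely many values on the points $x=(q,y)\in X$ with $y\in D[w]$.
\end{lemma}

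\begin{proof}
If $w=0$, then $f(X)$ is finite and the claim is immediate, so let $w\neq 0$. The saturating set $S=\{(q,y)\in X\mid wy+c_q\notin(0,1)\}$ is simple and $f(S)$ is finite, so $h$ takes finitely many values on $S$. Replacing $A$ by $A\cup S$ therefore lowers the finite values of $h$ by a bounded amount, and we may assume $S\subseteq A$.

Choose a finite set $P\supseteq Q\times\{0,1\}$ such that $g$, membership in $A$, and membership in $S$ are constant on each component of $X\setminus P$. An \emph{$n$-cell} is a component of
\[
U_n=\{x\in X\mid f^i(x)\notin P\mbox{ for }i=0,\ldots,n\}\,.
\]
On a $0$-cell, $f$ is either constant with its value in $P$, or affine with slope $w$. By induction, there are finitely many $n$-cells, each is an open interval, and for $i\leq n$ the map $f^i$ sends it affinely, with slope $w^i$, into an $(n-i)$-cell. Let $N_n$ be the number of $n$-cells and $\lambda_n>0$ their minimum length ($\lambda_n=1$ if there are none).

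\emph{Step 1: there are subexponentially many cells.} This is a standard argument for piecewise contractions, cf.\ \cite[Proposition~11]{GN}. Fix $k\geq 1$ and let $|w|^n<\lambda_k$. For an $n$-cell $J$, the interval $f^n(J)$ is shorter than every $k$-cell and so meets at most two of them. Hence $N_{n+k}\leq 2N_n$ for all large $n$. Since $k$ is arbitrary,
\begin{equation}
\label{sub}
\log(N_n+2)=o(n)\,.
\end{equation}

\emph{Step 2: an orbit that reaches $A$ late meets $P$ late.} Let $T\geq 0$ be an integer bounding every finite value that $h$ takes at a point of $P$, or takes identically on an open interval with an endpoint in $P$. There are at most $3|P|$ such values. Consider any $x$ for which $n=h(x)$ is finite and so large that $n>T$ and $|w|^{n-T}<\lambda_T$.

Suppose that $x$ lies in an $n$-cell $J$. Then $h=n$ on all of $J$. For $i<n-T$, we have $h=n-i>T$ on $f^i(J)$, so even the closure of $f^i(J)$ avoids $P$. Moreover, $f^{n-T}(J)$ is shorter than the $T$-cell containing it. Thus $J$ can be slightly prolonged at one end without leaving $U_n$, which is impossible for a component. Consequently there is a least $m\leq n$ with $f^m(x)\in P$, and $n-m=h(f^m(x))\leq T$. It remains to bound $m$ when $x\in Q\times D[w]$.

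\emph{Step 3: $m$ is bounded.} Write $x_t=f^t(x)=(q_t,y_t)$. The points $x_0,\ldots,x_m$ are distinct because $h(x_t)=n-t$. Since $S\subseteq A$,
\begin{equation}
\label{rec}
y_{t+1}=wy_t+c_{q_t}\qquad\mbox{for }t<m\,.
\end{equation}
Suppose that $m>N_\ell+\ell$ for some $\ell$. The $N_\ell+1$ points $x_t$ with $m-\ell-N_\ell-1\leq t<m-\ell$ lie in $U_\ell$. Two of them, $x_i$ and $x_j$, share an $\ell$-cell, so
\[
0\neq w^\ell(y_i-y_j)=y_{i+\ell}-y_{j+\ell}\,.
\]
Running (\ref{rec}) forward from $x_0$ shows that $y_i,y_j\in D[w]$. Running it backward from $x_m\in P$ expresses $y_{i+\ell}$ and $y_{j+\ell}$ as polynomials in $w^{-1}$ of degree at most $N_\ell+1$, with coefficients of the form $-c_q$ or $y_m-c_q$. This is an instance of (\ref{two}) with $N=N_\ell+2$ and a finite set $E$ depending only on $D$ and $P$. Lemma~\ref{gap} gives $\ell\leq C\log(N_\ell+2)$. By (\ref{sub}), we can fix an $\ell$, independent of $x$, that violates this inequality. For this $\ell$ we have $m\leq N_\ell+\ell$, and hence $n\leq N_\ell+\ell+T$.
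\end{proof}

\begin{lemma}
\label{wait}
A language $L$ recognized online by a contracting 1ANN has bounded waiting.
\end{lemma}

\begin{proof}
Fix $v$ and $z$. We may assume $v\neq\varepsilon$, as (\ref{bw}) is trivial otherwise. Let $\mathbf{y}(u)$ be the network state at time $\tau_{|u|+1}-1$, when $u$ has been read and the next letter is requested. By induction on time, its analog component lies in $D[w]$, where $D$ consists of $0$, $1$, $y_s^{(0)}$, and the finitely many values of $\sum_{i=0}^{s-1}w_{si}y_i$.

One step of the network, with a prescribed letter supplied if it is requested, is a $w$-map. Let $Z$ be the set of states from which the network reads and accepts $z$ within $\delta|z|+1$ steps. Each sequence of binary states of this length is produced from a simple set of starting states, so $Z$ is simple. Clearly $\mathbf{y}(u)\in Z$ iff $uz\in L$.

Now add to the binary state a counter of the letters supplied, modulo $|v|$. One step of the network on the input $vvv\cdots$ then becomes a single $w$-map $f$. On the orbit of $(\mathbf{y}(u),0)$, the points with $\nxt=1$ and counter $0$ are exactly $(\mathbf{y}(uv^n),0)$ for $n=0,1,\ldots$, and the one with index $n$ occurs after at least $n$ steps. Split the set of all points with $\nxt=1$ and counter $0$ into two simple sets according to membership in $Z$. Lemma~\ref{hit} gives a bound $K$, independent of $u$, on the finite hitting times of both sets from $(\mathbf{y}(u),0)$. So each truth value that $uv^nz\in L$ ever takes is already taken for some $n\leq K$.
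\end{proof}

\section{Separation of Contracting 1ANNs by DCFLs}
\label{sep}

We now show that bounded waiting allows any tall stack of a deterministic pushdown automaton (DPDA) to be shortened. Deleting stack segments goes back to the regularity tests of Stearns~\cite{Stearns} and Valiant~\cite{Valiant}, and Ramsey's theorem is used for a related purpose in~\cite{JS21}.

A configuration is written $q\gamma$, with the state $q\in Q$ followed by the stack $\gamma\in\Gamma^*$, top first. We write $c\xrightarrow{x}c'$ if a computation reading $x$ leads from $c$ to $c'$, and $L(c)$ for the language accepted from $c$ by final state. We use two classical facts.
\begin{itemize}
\item Every DCFL is accepted by a DPDA that makes no $\varepsilon$-move from an accepting state \cite[Section~10.2]{HU}. For such a DPDA, $c\xrightarrow{x}c'$ implies $L(c')=\{z\mid xz\in L(c)\}$.
\item For each state $q$, the set of $\gamma$ such that $q\gamma$ is reachable from the initial configuration is regular~\cite{Buchi,Greibach}.
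\end{itemize}

\begin{lemma}
\label{dcfl}
A DCFL $L$ with bounded waiting is regular.
\end{lemma}

\begin{proof}
Take a DPDA for $L$ as above, and define
\[
\Pop(\gamma)=\{(p,q)\mid p\gamma\xrightarrow{x}q\mbox{ for some }x\}\,,\qquad
\Pop_\varepsilon(\gamma)=\{(p,q)\mid p\gamma\xrightarrow{\varepsilon}q\}\,.
\]
Both maps turn concatenation into composition of relations, and $\Pop_\varepsilon(\gamma)$ is a partial function. By the second fact, there is a morphism $\varphi$ from $\Gamma^*$ to a finite monoid such that $\varphi(\gamma)$ determines $\Pop(\gamma)$, $\Pop_\varepsilon(\gamma)$, and the set of $q$ for which $q\gamma$ is reachable.

\emph{Claim. If $q\beta\rho$ is reachable, $\varphi(\beta)$ is idempotent, and $(q,q)\in\Pop(\beta)$, then $L(q\beta\rho)=L(q\rho)$.}

Fix a word $z$ and let $b_j$ be the truth value of $z\in L(q\beta^j\rho)$. We first check that $b_j$ is constant for $j>|z|$. This is clear if the computation on $z$ never removes all of the top $|z|+1$ copies of $\beta$. Otherwise it removes one of them by $\varepsilon$-moves alone, arriving in some state $r$. The idempotent partial function $\Pop_\varepsilon(\beta)$ fixes $r$, so all the remaining copies are also removed by $\varepsilon$-moves. The computation thus reaches $r\rho$ with the same unread input for every $j>|z|$, and $b_j$ is again constant.

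Choose $v$ with $q\beta\xrightarrow{v}q$, take $K$ from (\ref{bw}), and put $m=K+|z|+1$. Since $\varphi(\beta^m\rho)=\varphi(\beta\rho)$, some input $u$ leads to $q\beta^m\rho$. For $n\leq m$, the truth value of $uv^nz\in L$ is $b_{m-n}$. It is constant for $n\leq K$, and hence for all $n$. In particular $b_1=b_0$, which proves the claim.

Let $k=|Q|+1$. By Ramsey's theorem, every sufficiently long stack has a factorization
\[
\gamma=\alpha\beta_1\cdots\beta_k\rho
\]
in which the $\beta_i$ are nonempty and have the same idempotent image $e$ under $\varphi$. (Color each pair of positions by the image of the factor between them, and take $k+1$ positions all of whose pairs have one color.) Suppose that $p\gamma$ is reachable, and delete $\beta_k$ from $\gamma$ to obtain $\gamma'$. Then $\varphi(\gamma')=\varphi(\gamma)$, so $p\gamma'$ is reachable as well. We show that $L(p\gamma)=L(p\gamma')$.

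On any input, the two computations agree until the common top part $\alpha\beta_1\cdots\beta_{k-1}$ has been removed. If this never happens, they give the same answer. Otherwise, for $0\leq i<k$, let $q_i$ be the state in which $\alpha\beta_1\cdots\beta_i$ has just been removed. There are $i<j<k$ with $q_i=q_j=q$, so $(q,q)\in\Pop(\beta)$ whenever $\varphi(\beta)=e$. After the same input prefix, the computations are in the configurations $q\beta_{i+1}\cdots\beta_k\rho$ and $q\beta_{i+1}\cdots\beta_{k-1}\rho$. By the claim, both have the language $L(q\rho)$, so the answers agree here too.

Repeating the deletion shows that every reachable configuration has the same language as one of bounded height. Each nonempty left quotient of $L$ is the language of a reachable configuration. Thus $L$ has finitely many left quotients and is regular.
\end{proof}

\begin{theorem}
\label{main}
Every DCFL recognized online by a 1ANN with real weights and $|w_{ss}|<1$ is regular.
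\end{theorem}

\begin{proof}
Such a language has bounded waiting by Lemma~\ref{wait}, so Lemma~\ref{dcfl} applies.
\end{proof}

\section{Counting by Non-Contracting 1ANNs}
\label{sharp}

Example~\ref{rot} has $w=1$, but excluding this one value would not repair (S). For $|w|>1$, the digits of a real weight can be read one after another, as in~\cite{SS94}. We use this to run two clocks in one neuron, and we count by changing the speed at which the input is read.

\begin{theorem}
\label{count}
For every real $w$ with $|w|\geq 1$, some 1ANN with real weights and $w_{ss}=w$ recognizes $L_\#$ online.
\end{theorem}

\begin{proof}
Let $B=w^d$ for an even $d\geq 6$. Consider a finite-state \emph{program} with one real register $Y$, working in rounds $0,1,\ldots$. In each round it compares $Y$ with finitely many constants. Depending on its state and the outcomes, it may announce a verdict on the letters read so far and read another letter. From this finite information it then selects a new state and a constant $c$, and sets $Y:=BY+c$. Assume that $Y$ is bounded over all computations and that letters are read at bounded intervals.

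\emph{Simulating a program.} A round takes $d$ network steps, numbered from $0$. At step $0$, one binary neuron marks the current state, and the analog neuron holds $\frac12+\eta Y$ for a fixed $\eta>0$. Its bias is $(1-w)/2$, so its deviation from $\frac12$ is multiplied by $w$ in each step. At step $1$, binary neurons hold a copy of the state and the outcomes of the comparisons, using both $\leq$ and $\geq$. At step $2$, exactly one of a set of conjunction neurons fires and identifies this combination. Its pulse is passed along a chain of copying neurons, and it activates $\nxt$ at step $3$ and $\out$ at step $4$ if required. At step $5$, a further conjunction incorporates the letter read, if any. At step $d-1$, the pulse feeds the neuron of the new state and, with weight $\eta c$, the analog neuron, whose next value is $\frac12+\eta(BY+c)$. For small $\eta$, saturation never occurs. It therefore suffices to give a program for $L_\#$.

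\emph{The case $|w|=1$.} Here $B=1$, and the rotation of Example~\ref{rot} is such a program, with the comparison constants $0$, $\theta$, and $\frac12-\theta$.

\emph{The case $|w|>1$.} Choose $d$ so that $B\geq 5$. Let $(a_t)_{t\geq 0}$ and $(b_t)_{t\geq 0}$ be the characteristic sequences of $\{4,8,16,\ldots\}$ and $\{3,6,12,\ldots\}$, and put
\begin{equation}
\label{clocks}
Y_a=\sum_{i\geq 0}a_iB^{-i}\,,\qquad Y_b=\sum_{i\geq 0}2b_{i+1}B^{-i}\,.
\end{equation}
The program starts with $Y=Y_a$ and sets $Y:=B(Y-\lfloor Y\rfloor)$ in every round. In the round $t_0$ in which the first $1$ is read, it also adds $Y_b$ to the result. All digits are at most $3$ and $3/(B-1)<1$. Hence $0\leq Y<4$, and at the start of round $t$, the value $\lfloor Y\rfloor$ is $a_t$ for $t\leq t_0$ and $a_t+2b_{t-t_0}$ for $t>t_0$. The program thus observes two clocks. The first ticks in the rounds $4\cdot 2^j$ and the second in the rounds $t_0+3\cdot 2^j$, for $j\geq 0$.

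Initially the program reads in the rounds $0,4,8,\ldots$. Starting with the second tick of the first clock strictly after $t_0$, it reads in every round. It announces acceptance only at the first tick of the second clock in this fast phase, and only if the letters read before form a word in $0^+1^+$.

Let the input begin with $0^m1$, where $m\geq 1$. Then $t_0=4m$, and the fast phase starts in round $4p$, where $p$ is the power of two with $2m<p\leq 4m$. For $k\geq p$, the verdict on the prefix of length $k$ is announced in round $3p+k$. Since
\[
4m+\tfrac32\,p<4p\leq 4m+3p\,,
\]
the decisive tick occurs in round $4m+3p$, which corresponds to $k=4m$. So the program recognizes $\{0^m1^{3m}\mid m\geq 1\}$. If the finite control first expands each input letter $1$ into $111$, it recognizes $L_\#$.
\end{proof}

\section{Conclusion}
\label{concl}

The separation (S) fails for unrestricted real weights. By Theorems~\ref{main} and~\ref{count}, it holds for a given self-loop weight $w$ exactly when $|w|<1$, and in that case it follows directly from bounded waiting.

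Our counterexamples use irrational parameters, so they do not refute (S) for rational weights and a rational initial state, which is the setting of the analog neuron hierarchy. In that setting, (S) holds for $|w|<1$ by Theorem~\ref{main}. It also holds for integer $w$, because all analog values then have a common denominator and the network is a finite automaton. We have not settled the remaining case of a non-integer rational $w$ with $|w|>1$. The argument of~\cite{Sima21} does not settle it as it stands, since it invokes the statement refuted by Example~\ref{rot}.

This case has an arithmetic side. For $B\geq 13$, the last program still works if $4$ is added to an arbitrary set of digits of the two series in (\ref{clocks}), since the clocks can be read from $\lfloor Y\rfloor$ modulo $4$. A proof of (S) for rational weights would therefore show, for every rational $w$ and $B=w^d\geq 13$ as above, that no choice of these sets makes both series rational. We do not know how to prove this for non-integer $w$ in general.

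\end{document}
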